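\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eop}{\hfill\rule{.08in}{.08in}\medskip}

\title{A Short Convergence Proof for the Hybrid Observer\\
of a Distributed Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the convergence theorems of Wang,
Liu and Morse for their hybrid observer. In this observer, $m\geq2$ agents
with common event times estimate the state of a jointly observable system
$\dot x=Ax$, $y_i=C_ix$, over a directed graph which varies with time but is
always strongly connected. The theorems state that all errors decay like
$e^{-\lambda t}$ if the local observers converge at a rate greater than
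$\lambda$ and the number $q$ of iterations between event times exceeds an
explicit threshold. For asynchronous operation the graph must also be constant
on short windows containing the broadcast times. The earlier proofs of the
underlying estimate expand the iteration into products of noncommuting
projections and follow a route which visits every agent. Here it is observed
that a projection can at worst halve the gap between a point of the unit ball
and a fixed tangent hyperplane. This reduces the estimate to ordinary scalar
averaging. The original threshold is recovered, and for $m\geq3$ a smaller one
is obtained, which depends on the unobservable spaces through a single
eigenvalue.
\end{abstract}

\section{Introduction}

In \cite{WLM}, Wang, Liu and Morse show that a network of agents can track the
state of a jointly observable linear system at any prescribed exponential rate,
over a changing graph which remains strongly connected. Their observer
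interrupts a continuous-time flow with bursts of $q$ iterations, in each of
which an agent averages its neighbors' estimates and projects the result. The
hard part of the analysis is to show that a burst shrinks the largest error by
a definite factor. That estimate is not proved in \cite{WLM}. It is quoted from
\cite{MLM}, where it rests on a calculus of block matrices whose entries are
polynomials in the projections.

This paper replaces that calculus with one inequality. If $P$ is an orthogonal
projection, then $2P-I$ is a reflection. So for vectors $u$ and $v$ in the unit
ball, $u'(2P-I)v\leq1$, which is to say
\begin{equation}\label{half}
1-u'Pv\;\geq\;\tfrac12\,(1-u'v).
\end{equation}
Fix a unit vector $u$ and call $1-u'v$ the \emph{gap} of $v$. Averaging vectors
averages their gaps, and by \eqref{half} projecting at worst halves them. Up to
these factors of $\frac12$, the gaps are therefore bounded below by a scalar
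consensus process in which no projection appears. After $m-1$ steps of that
process, every agent's gap is at least a fixed multiple of the sum of all the
initial gaps. This sum cannot be small, because $u$ cannot be close to every
agent's unobservable space. Hence the errors shrink.

\medskip\noindent{\bf Notation:} A prime denotes transposition, and $\|\cdot\|$
is the Euclidean norm or the matrix norm it induces. For a list
$v=(v_1,\ldots,v_m)$ of vectors, $|v|=\max_i\|v_i\|$. Inequalities between
vectors are entrywise. We write $\bm=\{1,\ldots,m\}$ and $\bq=\{1,\ldots,q\}$.

\subsection{The Problem}

There are $m\geq2$ agents, and agent $i$ measures the output $y_i$ of the system
\[
\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\R^n,\quad i\in\bm .
\]
Each $C_i$ is nonzero. The system is \emph{jointly observable}, meaning that the
unobservable spaces of the pairs $(C_i,A)$ have only the zero vector in common.
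At time $t$, agent $i$ can hear the agents in a set $\mathcal N_i(t)$ which
contains $i$. The \emph{neighbor graph} $\mathbb N(t)$ has an arc from $j$ to $i$
when $j\in\mathcal N_i(t)$. Given $\lambda>0$, the problem is to determine how
many iterations of the observer of \cite{WLM} suffice for every agent's error to
decay like $e^{-\lambda t}$.

\subsection{Background}

The observer was announced in \cite{WMFL} and analyzed in \cite{WLM}. Its inner
loop is an instance of projected consensus \cite{NOP}, and the estimate it needs
is due to Mou, Liu and Morse \cite{MLM}. They write each block of a product of
$(m-1)^2$ iteration matrices as a polynomial in the noncommuting projections. By
constructing a route through the successive graphs which visits all agents, they
find in each block row a monomial containing every projection. They then convert
this into a bound in a mixed matrix norm. Liu, Morse, Nedi\'c and Ba\c{s}ar
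\cite[\S6.3]{LMNB} reduce the number of steps within the same framework. The
proof below uses neither these polynomials nor such a route.

Other approaches to the inner loop are known. Nedi\'c and Liu \cite{NL} obtain an
exponential rate for projected consensus from a time-varying quadratic Lyapunov
function, built on an absolute probability sequence which must be bounded away
from zero. Fullmer and Morse \cite{FM} prove, for general paracontractions, that
a strict decrease takes place once the product of the weight matrices is
positive. Thus the time scale of $m-1$ steps in Lemma~\ref{main} is already
present in their work, although without a contraction factor. Proskurnikov,
Calafiore and Cao \cite{PCC} deduce convergence of such iterations from scalar
averaging inequalities.

Three known facts are used here, and each is proved where it is needed. The first
is that a projection is the mean of the identity and a reflection, which is basic
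in the theory of firmly nonexpansive maps \cite{BC}. The second is that a product
of $m-1$ flocking matrices of strongly connected graphs is positive \cite{CMA}.
The third, inequality \eqref{union}, is a form of Gao's quantum union bound
\cite{Gao}; see also \cite[Lemma 4]{AAV} and the short proof in \cite{OV}. It
serves only to compare the new constant with the one in \cite{WLM}. What appears
to be new is the use of \eqref{half} to remove the projections from the
recursion, and the explicit bound which results.

\subsection{Organization}

The observer is recalled in \S\ref{observer}. Theorems~\ref{T1} and~\ref{T2},
stated there, are the main results of \cite{WLM}, and Theorem~\ref{T3} gives the
new threshold. All three are proved in \S\ref{analysis}.

\section{Hybrid Observer}\label{observer}

The construction in this section is that of \cite{WLM}. Let $L_i$ be a matrix of
full row rank whose kernel is the unobservable space of $(C_i,A)$. Define
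$\bar A_i$ and $\bar C_i$ by $L_iA=\bar A_iL_i$ and $C_i=\bar C_iL_i$. Agent $i$
runs the \emph{local observer}
\[
\dot w_i=(\bar A_i+K_i\bar C_i)w_i-K_iy_i .
\]
Its error $\bar e_i=w_i-L_ix$ obeys
$\dot{\bar e}_i=(\bar A_i+K_i\bar C_i)\bar e_i$, and $(\bar C_i,\bar A_i)$ is
observable. The gains can therefore be chosen so that, for some
$\bar\lambda>\lambda$ and some constant $c$,
\begin{equation}\label{local}
\|\bar e_i(t)\|\leq c\,e^{-\bar\lambda t}\|\bar e_i(0)\|,\qquad t\geq0,\quad i\in\bm .
\end{equation}
Such a choice is assumed throughout.

The agents share the \emph{event times} $0,T,2T,\ldots$, where $T>0$. On the
$s$th interval $[(s-1)T,sT)$, agent $i$'s estimate $x_i$ follows
$\dot x_i=Ax_i$. Meanwhile the agent sets $z_{is}(0)=x_i((s-1)T)$ and computes,
for $k\in\bq$,
\begin{align}
\bar z_{is}(k-1)&=\frac1{m_{is}(k)}\sum_{j\in\mathcal S_{is}(k)}z_{js}(k-1),\label{avg}\\
z_{is}(k)&=\bar z_{is}(k-1)-Q_i\big(L_i\bar z_{is}(k-1)-w_i((s-1)T)\big).\label{upd}
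\end{align}
Here $Q_i=L_i'(L_iL_i')^{-1}$, the set $\mathcal S_{is}(k)$ is defined below, and
$m_{is}(k)$ is its size. At the end of the interval the estimate is reset to
$x_i(sT)=e^{AT}z_{is}(q)$. The \emph{state estimation errors} are $e_i=x_i-x$.

The iteration times of agent $i$ are
\[
\tau_{is}(k)=(s-1)T+k\Delta+\delta_{is}(k),\qquad
|\delta_{is}(k)|\leq\epsilon_i,\qquad 0\leq k\leq q .
\]
Agent $j$ broadcasts $z_{js}(k-1)$ at time $\tau_{js}(k-1)+\beta$, and
\[
\mathcal S_{is}(k)=\{j:\ j\in\mathcal N_i(\tau_{js}(k-1)+\beta)\}.
\]
With $\epsilon=\max_i\epsilon_i$, the timing constants are required to satisfy
\[
\epsilon_i+\epsilon_j\leq\beta,\qquad \epsilon_i+\epsilon_j+\beta<\Delta,\qquad
q\Delta+\epsilon\leq T,\qquad i,j\in\bm,
\]
so that each message arrives before it is needed. Let $\mathcal I_s(k)$ be the
closed interval with center $sT+(k-1)\Delta+\beta$ and radius $\epsilon$.

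It remains to choose $q$. The matrix $P_i=I-Q_iL_i$ is the orthogonal projection
on the unobservable space of $(C_i,A)$. Let $\rho$ be the largest norm of a
product of $(m-1)^2+1$ factors from $\{P_1,\ldots,P_m\}$ in which every $P_i$
appears. If such a product preserved the norm of a nonzero vector, each factor in
turn would fix that vector, contrary to joint observability. There are finitely
many products, so $\rho<1$. Put
\[
\alpha=1-\frac{(m-1)(1-\rho)}{m^{(m-1)^2}}\in(0,1),\qquad r=(\lambda+\|A\|)T .
\]

\begin{theorem}{\bf Synchronous case:}\label{T1}
Let $\epsilon=0$, let $\mathbb N(t)$ be strongly connected for every $t$, and
let\footnote{For a single agent $\alpha=1$, and \eqref{old} is undefined. In that
case $P_1=0$, so \eqref{goal} below holds for every $q\geq1$, and so does the
conclusion.}
\begin{equation}\label{old}
q>\big((m-1)^2+1\big)\left\lceil\frac{r}{\ln(1/\alpha)}\right\rceil .
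\end{equation}
Then there is a constant $\kappa$, independent of the graphs and of the initial
states, such that
\begin{equation}\label{conc}
|e(t)|\leq\kappa\,e^{-\lambda t}\big(|e(0)|+|\bar e(0)|\big),\qquad t\geq0 .
\end{equation}
\end{theorem}

\begin{theorem}{\bf Asynchronous case:}\label{T2}
Let $\epsilon\geq0$. Let $\mathbb N(t)$ be strongly connected for every $t$ and
constant on each $\mathcal I_s(k)$, $s\geq1$, $k\in\bq$. If $q$ satisfies
\eqref{old}, then \eqref{conc} holds.
\end{theorem}

The proof leads to a different constant. Let $\mu$ be the smallest eigenvalue of
$\sum_{i}(I-P_i)$. Since $u'(I-P_i)u=\|(I-P_i)u\|^2$, joint observability gives
$0<\mu\leq m$. Put
\[
\gamma=1-\frac{\mu}{(2m)^{m-1}}\in(0,1).
\]

\begin{theorem}\label{T3}
Theorems \ref{T1} and \ref{T2} remain true when \eqref{old} is replaced by
\begin{equation}\label{new}
q>(m-1)\left\lceil\frac{r}{\ln(1/\gamma)}\right\rceil .
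\end{equation}
If $m\geq3$, the right side of \eqref{new} is smaller than that of \eqref{old}.
\end{theorem}

For instance, the four-agent system simulated in \cite{WLM} has $\rho=0$ and
$\mu=2$. The thresholds \eqref{old} and \eqref{new} are then about
$8.7\times10^5\,r$ and $7.7\times10^2\,r$ respectively.

\section{Analysis}\label{analysis}

The aim of this section is to prove the three theorems. When $\epsilon=0$, each
$\mathcal I_s(k)$ is a single point, so Theorem~\ref{T1} is a special case of
Theorem~\ref{T2}. Only the latter setting needs to be considered.

Let $\pi_{is}(k)=z_{is}(k)-x((s-1)T)$. Then $\pi_{is}(0)=e_i((s-1)T)$ and
$e_i(sT)=e^{AT}\pi_{is}(q)$. Substituting $w_i=L_ix+\bar e_i$ in \eqref{upd} and
using \eqref{avg} gives
\begin{equation}\label{err}
\pi_{is}(k)=P_i\,\frac1{m_{is}(k)}\sum_{j\in\mathcal S_{is}(k)}\pi_{js}(k-1)
+Q_i\bar e_i((s-1)T).
\end{equation}
The \emph{flocking matrix} of a graph with all self-arcs is the stochastic matrix
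whose $i$th row is the uniform distribution on the neighbors of $i$. Without its
last term, \eqref{err} has the form
\begin{equation}\label{free}
v_i(k)=P_i\sum_{j=1}^mF_{ij}(k)\,v_j(k-1),\qquad i\in\bm,\quad k\geq1,
\end{equation}
where each $F(k)$ is a flocking matrix. Every solution of \eqref{free} satisfies
$|v(k)|\leq|v(k-1)|$ and $P_iv_i(k)=v_i(k)$ for $k\geq1$. The following lemma
contains the main idea of the paper.

\begin{lemma}\label{main}
If the graphs of the $F(k)$ are strongly connected, then every solution of
\eqref{free} satisfies $|v(k+m-1)|\leq\gamma\,|v(k)|$ for $k\geq1$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{main}:} After shifting time and scaling, we may
take $k=1$ and $|v(1)|=1$. Fix $i$ with $v_i(m)\neq0$, and put
\[
u=\frac{v_i(m)}{\|v_i(m)\|},\qquad d_j(k)=1-u'v_j(k)\geq0,\qquad j\in\bm,\quad k\geq1 .
\]
For $k\geq2$, the average $\sum_lF_{jl}(k)v_l(k-1)$ lies in the unit ball, and
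its gap is the $j$th entry of $F(k)d(k-1)$. So by \eqref{half},
\[
d(k)\geq\tfrac12F(k)\,d(k-1).
\]
In row $i$ the factor $\frac12$ can be omitted, because $u'P_i=u'$. Using this at
the last step gives
\begin{equation}\label{scalar}
1-\|v_i(m)\|=d_i(m)\geq2^{2-m}\,\big[F(m)\cdots F(2)\,d(1)\big]_i .
\end{equation}

Every entry of $F(m)\cdots F(2)$ is at least $m^{1-m}$. To see this, start from a
coordinate vector and multiply it by $F(2),\ldots,F(m)$ in turn. Self-arcs keep
positive entries positive. As long as a zero entry remains, strong connectivity
creates a new positive entry at each step. So all entries are positive after the
$m-1$ steps, and each step divides the least positive entry by at most $m$.

Finally, $v_j(1)=P_jv_j(1)$, so $2u'v_j(1)=2(P_ju)'v_j(1)\leq\|P_ju\|^2+1$. In
other words, $2d_j(1)\geq u'(I-P_j)u$. Hence \eqref{scalar} yields
\[
1-\|v_i(m)\|\geq\frac1{(2m)^{m-1}}\sum_{j=1}^m2d_j(1)
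\geq\frac1{(2m)^{m-1}}\sum_{j=1}^mu'(I-P_j)u\geq\frac{\mu}{(2m)^{m-1}},
\]
which is the assertion. \eop

Lemma~\ref{main} is all that is needed for convergence under \eqref{new}. The
next lemma is used only to recover the threshold \eqref{old}.

\begin{lemma}\label{compare}
If $m\geq3$, then $\gamma^{m-1}\leq\alpha$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{compare}:} Let $u$ be a unit eigenvector of
$\sum_j(I-P_j)$ for the eigenvalue $\mu$. For any vector $v$, the orthogonal
decomposition $P_jv-2u=P_j(v-2u)-2(I-P_j)u$ shows that
\[
\|P_jv-2u\|^2\leq\|v-2u\|^2+4u'(I-P_j)u .
\]
Applying this for $j=1,\ldots,m$, starting from $v=u$, gives
$\|P_m\cdots P_1u-2u\|^2\leq1+4\mu$. Also $\|P_m\cdots P_1\|\leq\rho$, since
repeating $P_1$ brings this product to length $(m-1)^2+1$. Thus
$2-\rho\leq\sqrt{1+4\mu}\leq1+2\mu$, that is,
\begin{equation}\label{union}
1-\rho\leq2\mu .
\end{equation}
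Put $\theta=\dfrac{(m-1)(1-\rho)}{2(2m)^{m-1}}$, and note that
$\theta\leq\frac18$. For $m\geq3$ we have
$m^{(m-1)^2}\geq(3m)^{m-1}\geq\frac94(2m)^{m-1}$, so $1-\alpha\leq\frac89\theta$.
By \eqref{union},
\[
\gamma^{m-1}\leq e^{-\theta}\leq1-\frac{\theta}{1+\theta}\leq1-\tfrac89\theta\leq\alpha ,
\]
as required. \eop

\noindent{\bf Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}:} We first show
that, for strongly connected graphs, either of \eqref{old} and \eqref{new}
implies that the solutions of \eqref{free} satisfy
\begin{equation}\label{goal}
|v(q)|\leq e^{-r}|v(0)| .
\end{equation}
Under \eqref{new}, the iterations after the first include
$\lceil r/\ln(1/\gamma)\rceil$ consecutive blocks of length $m-1$, so
\eqref{goal} follows from Lemma~\ref{main}.

Now let $p=\lceil r/\ln(1/\alpha)\rceil\geq1$. If $m\geq3$, Lemma~\ref{compare}
shows that the right side of \eqref{new} is at most $(m-1)^2p$. This proves the
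last assertion of Theorem~\ref{T3}, and shows that \eqref{old} implies
\eqref{new}. If $m=2$, each graph is complete. For $k\geq1$ we then have
$v_1(k+1)=\frac12v_1(k)+\frac12P_1P_2v_2(k)$, and likewise for $v_2$. Hence
$|v(k+1)|\leq\frac{1+\rho}2|v(k)|=\alpha|v(k)|$, and \eqref{old} again gives
\eqref{goal}.

We now return to the observer. For $s\geq2$, the broadcast times
$\tau_{js}(k-1)+\beta$, $j\in\bm$, all lie in $\mathcal I_{s-1}(k)$, where
$\mathbb N(t)$ is constant. The sets $\mathcal S_{is}(k)$, $i\in\bm$, are
therefore the neighbor sets of one strongly connected graph, and \eqref{goal}
applies to the unforced part of \eqref{err}. The forcing term enters $q$ times
and is never amplified, because \eqref{free} does not increase $|\cdot|$. Write
\[
E_s=|e(sT)|,\qquad h=|e(0)|+|\bar e(0)|,\qquad b=qc\,e^{\|A\|T}\max_i\|Q_i\| .
\]
Since $\|e^{AT}\|e^{-r}\leq e^{-\lambda T}$, it follows from \eqref{local} that
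\[
E_s\leq e^{-\lambda T}E_{s-1}+bh\,e^{-\bar\lambda(s-1)T},\qquad s\geq2 .
\]
On the first interval, where constancy of the graph has not been assumed, the
bound $|v(q)|\leq|v(0)|$ gives $E_1\leq(e^{\|A\|T}+b)h$. Multiplying the
recursion by $e^{\lambda sT}$ and summing, we obtain for all $s\geq0$
\[
e^{\lambda sT}E_s\leq\kappa_0h,\qquad
\kappa_0=e^{\lambda T}\Big(e^{\|A\|T}+\frac{b}{1-e^{-(\bar\lambda-\lambda)T}}\Big).
\]
Between event times $\dot e_i=Ae_i$. So for $sT\leq t<(s+1)T$,
\[
|e(t)|\leq e^{\|A\|T}E_s\leq e^{r}\kappa_0\,h\,e^{-\lambda t},
\]
which is \eqref{conc} with $\kappa=e^r\kappa_0$. \eop

\section{Concluding Remarks}

In the proof of Lemma~\ref{main} the graphs and the projections are treated
separately. The graphs enter through the positivity of a product of stochastic
matrices, and the projections enter through \eqref{half} and the eigenvalue
$\mu$. Because of this, the averaging weights need not be uniform. If every arc,
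including each self-arc, carries weight at least $\eta>0$, the same proof gives
the lemma with $\gamma=1-\mu(\eta/2)^{m-1}$.

The threshold \eqref{new} is a worst-case bound over all sequences of strongly
connected graphs, and it still grows rapidly with $m$. No claim is made that it
is sharp. The further topics of \cite{WLM}, namely symmetric graphs, mismatched
event times and the loss of agents, have not been revisited here.

\end{document}
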